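# Active Object Localization is NP-Hard: A Proof by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Andreopoulos and Tsotsos that constrained active object localization, in its finite formulation, is NP-Hard, and that the corresponding detection problem is NP-Complete when the model can be evaluated in polynomial time. One reduction from Vertex Cover treats detection, localization and the maximization variants together, and needs no auxiliary lemma. Hardness holds even with unit costs, a uniform prior and conditionally independent views, a case that the original argument does not cover. We also give a short proof of their entropy theorem, showing that its boundary constraints alone force the entropy of the target map to decrease.

## 1. Introduction

In the *Novum Organum*, Bacon advised reaching a positive conclusion by first excluding its rivals. A robot looking for an object can do the same: each view rules out some locations, and the object is localized when only one remains. Choosing few views that rule out all the others is a covering problem.

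Andreopoulos and Tsotsos [1] model this task as the Bayesian updating of a map of cell probabilities under a cost bound. It gives rise to three problems:

- **Detection**: can a given cell be brought to a given probability?
- **Localization**: find views that bring some cell to that probability.
- **Maximization**: which cell can be brought to the highest probability?

Their main theorem is that the first problem is NP-Complete and the second is NP-Hard, from which they deduce the hardness of the third. Their proof (i) encodes a Knapsack instance in the posterior probabilities, (ii) recovers likelihoods for these posteriors through an existence lemma and a rescaling, and (iii) passes from detection to localization by a second reduction. The likelihoods depend on the whole history of views, and the authors point out that the proof therefore does not apply to conditionally independent views. Ye and Tsotsos [8] had earlier proved a related sensor planning problem NP-Complete.

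The link between eliminating hypotheses and covering is not ours. Goldman and Kearns [3] used it to show that shortest teaching sequences are hard to find, and Zhu [9] and Singla et al. [6] studied probabilistic forms of teaching. The construction closest to ours is that of Ye, Mitra and Sundaram [7]. They reduce Set Cover to the selection of data sources, with one distinguished hypothesis, one rival per element, unit costs and a uniform prior. Their problem concerns limiting beliefs under infinite data streams, so their theorem does not apply to the problems above.

In this paper, we bring the covering idea to the model of [1]. A likelihood table with three distinct entries replaces all of steps (i)–(iii). The only external result used for the main theorem is the NP-Completeness of Vertex Cover. Sec. 3 contains the proof. Sec. 4, which is independent of it, treats the entropy theorem of [1].

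## 2. Problem Formulation

We use the finite model of [1, Sec. 3] in lighter notation.

**Assumption 1.** The target lies in exactly one cell of a finite set $J$.

A finite set $V$ lists the available *views*. A view stands for a sensor state together with a sensor output. For a sequence $h=(v_1,\dots,v_n)$ of views, $h_t$ denotes its first $t$ terms, $h_0$ is the empty sequence, and $hv$ is $h$ followed by $v$.

**Definition 1. (Instance)** An instance consists of $V$, $J$ and the following rational data:

- A cost bound $B>0$, and the cost $C(h)>0$ of the last step of each nonempty sequence $h$.
- Likelihoods $f_1(hv,j)\in[0,1]$ such that, for all $h$ and $j$,
$$\sum_{v\in V}f_1(hv,j)=1. \tag{1}$$
- A prior distribution $f_2(h_0,\cdot)$ on $J$, from which the later *target maps* are obtained by Bayes' rule:
$$f_2(hv,j)=\frac{f_2(h,j)\,f_1(hv,j)}{\sum_{i\in J}f_2(h,i)\,f_1(hv,i)}. \tag{2}$$
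- A threshold $\theta\in[0,1]$.

This general model is called *normal* Bayesian updating. The special case where $f_1(hv,j)$ does not depend on $h$, so that views are conditionally independent given the cell, is called *simplified* Bayesian updating.

**Assumption 2.** As in [1], the functions $C,f_1,f_2$ have descriptions of polynomial size and can be evaluated in polynomial time.

**Definition 2. (Feasible Sequence)** A sequence $h$ of $n\ge1$ distinct views is feasible if $\sum_{t=1}^nC(h_t)\le B$.

**Definition 3. (The Three Problems)**

- $\Pi_j$ (detection): Given also a query cell $j$, is there a feasible $h$ with $f_2(h,j)\ge\theta$?
- $\Pi$ (localization): Find a feasible $h$ for which some cell $j$ has $f_2(h,j)\ge\theta$, together with those cells, if such an $h$ exists.
- $\Pi_{\max}$ (maximization): Find a cell $j$ that maximizes $f_2(h,j)$ over all cells and all feasible $h$.

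The problems $\Pi_j$ and $\Pi$ are the decision and search forms of Variant 1 in [1], and $\Pi_{\max}$ is the finite form of [1, Def. 6]. Variant 2 of [1] is $\Pi_{\max}$ with a positive constant bounding the step costs from below. A search problem is NP-Hard if a polynomial time algorithm for it would give one for an NP-Complete problem.

## 3. Detection is NP-Complete and Localization is NP-Hard

We reduce from the following problem, which Karp proved NP-Complete [5].

**Definition 4. (Vertex Cover)**

**INSTANCE:** A graph $G=(V,E)$ and a positive integer $k$.

**QUESTION:** Is there a set of at most $k$ vertices that touches every edge?

We may assume that $N=|V|\ge3$ and $E\neq\emptyset$, since the other instances are trivial.

**Theorem 1. (Complexity of Localization)** *$\Pi_j$ is NP-Complete, and $\Pi$ and $\Pi_{\max}$ are NP-Hard. Hardness holds even under simplified Bayesian updating, with a uniform prior and unit step costs. In particular, Variant 2 is NP-Hard.*

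*Proof.* A feasible sequence has at most $|V|$ terms, so $\Pi_j$ is in NP by Assumption 2.

Given $(G,k)$, let the views be the vertices. Let the cells be the edges and one extra cell $0$, which is the query cell. Take the uniform prior, $C\equiv1$, $B=k$, $\theta=1$, and
$$f_1(hv,0)=\frac1N,\qquad f_1(hv,e)=\begin{cases}0&\text{if }v\in e,\\[2pt] \dfrac1{N-2}&\text{if }v\notin e.\end{cases}$$
Eq. (1) holds because each edge has two endpoints. The instance is built in polynomial time, and its feasible sequences are the lists of between $1$ and $k$ distinct vertices.

By Eq. (2), the target map after a sequence $h$ of $n\ge1$ views is proportional to the following weights:
$$N^{-n}\ \text{ for cell }0,\qquad 0\ \text{ for each edge touched by }h,\qquad (N-2)^{-n}\ \text{ for each untouched edge}.$$
Cell $0$ always has positive weight, so Eq. (2) is always defined and no edge ever has probability $1$. Moreover:

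(a) If $h$ touches every edge, cell $0$ has probability $1$.

(b) Otherwise, some edge is more probable than cell $0$, and no cell has probability $1$.

If $G$ has a vertex cover of size at most $k$, then (a) holds for some feasible $h$. So $\Pi_j$ has answer yes, $\Pi$ has a solution, and the only answer to $\Pi_{\max}$ is cell $0$. If $G$ has no such cover, then (b) holds for every feasible $h$. So $\Pi_j$ has answer no, $\Pi$ has no solution, and every answer to $\Pi_{\max}$ is an edge. Solving any of the three problems therefore decides Vertex Cover. $\square$

This completes the proof of the main theorem. The instances constructed in [1] have just two cells, and their thresholds may be below $1$. Each of these features can be obtained by a small change to the construction.

**Corollary 1. (Two Cells)** *Under normal Bayesian updating, the three problems remain NP-Hard when $|J|=2$.*

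*Proof.* Merge all edges into one cell $*$, with prior $|E|/(|E|+1)$. Let $u(h)$ be the number of edges untouched by $h$, and put
$$f_1(hv,*)=\frac{u(hv)}{(N-2)\,u(h)}$$
if $u(h)>0$, and $f_1(hv,*)=1/N$ otherwise. Each untouched edge remains untouched for exactly $N-2$ choices of $v$, so Eq. (1) holds. The product of the likelihoods telescopes, and cells $0$ and $*$ have weights $N^{-n}$ and $u(h)(N-2)^{-n}$. Hence (a) and (b) hold with $*$ in place of an edge, and the rest of the proof is unchanged. $\square$

**Corollary 2. (Any Threshold)** *For every fixed rational $\theta\in(0,1]$, $\Pi_j$ and $\Pi$ are NP-Hard under simplified Bayesian updating, with a uniform prior and unit step costs.*

*Proof.* In the proof of Theorem 1, give each edge $M$ identical cells, where $M>1/\theta$ is an integer. Case (a) is unchanged. In case (b), at least $M$ cells share the largest probability, so every cell has probability at most $1/M<\theta$. $\square$

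## 4. Localization and Entropy

We now turn to the localization tradeoff [1, Thm. 3], which concerns a single update of the target map. We first give the definitions and the statement, and then the proof.

### 4.1. Definitions and Discussion

Let $x$ be the current map, with every $x_i<1$. Let $\alpha_i$ be the likelihood of the next view given that the target is in cell $i$, and let $\beta_i=\sum_{j\ne i}x_j\alpha_j/(1-x_i)$ be its likelihood given that the target is elsewhere. The probability $D$ of the view is assumed positive. For every $i$, it and the updated map $y$ satisfy
$$D=\alpha_ix_i+\beta_i(1-x_i),\qquad y_i=\frac{\alpha_ix_i}{D},\qquad 1-y_i=\frac{\beta_i(1-x_i)}{D}. \tag{3}$$

**Definition 5. (Boundary Constraints)** Cell $i$ satisfies the boundary constraints if either $\alpha_i<\beta_i$ and $x_i<\tau_i$, or $\alpha_i>\beta_i$ and $x_i>\tau_i$, where
$$\tau_i=\frac{\beta_i-\sqrt{\alpha_i\beta_i}}{\beta_i-\alpha_i}.$$

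Let $H(x)=-\sum_ix_i\log x_i$ denote the entropy, with $0\log0=0$.

**Theorem 2. (Entropy Decrease)** *If every cell satisfies the boundary constraints, then $y_a>\frac12$ for some cell $a$, and $H(y)<H(x)$.*

Each of the four parts of [1, Thm. 3] asserts one or both of these conclusions, from the boundary constraints and further hypotheses. Theorem 2 thus implies all four. The further hypotheses, concerning flipped cells, dual support and a weighted geometric mean, are unnecessary.

### 4.2. Proof of Theorem 2

As in [1], we first observe that the variance $x_i(1-x_i)$ decreases. We then use a standard majorization argument [4], written out in full.

Discard the cells with $x_i=0$, for which also $y_i=0$. At least two cells remain. In either case of Def. 5 we have $(\beta_i-\alpha_i)x_i<\beta_i-\sqrt{\alpha_i\beta_i}$, that is, $D>\sqrt{\alpha_i\beta_i}$. By Eq. (3),
$$y_i(1-y_i)=\frac{\alpha_i\beta_i}{D^2}\,x_i(1-x_i)<x_i(1-x_i).$$
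So each $y_i$ is either above $\max(x_i,1-x_i)$ or below $\min(x_i,1-x_i)$. Since $x$ and $y$ both sum to $1$, some cell $a$ is of the first kind. Then $y_a>\frac12$, so all other cells are of the second kind. Thus, for $i\ne a$,
$$y_i<x_i\qquad\text{and}\qquad y_i\le1-y_a<x_a .$$

Let $z$ be obtained from $x$ by exchanging $x_a$ with a largest entry. For $i\ne a$ we have $z_i\in\{x_i,x_a\}$, so $y_i<z_i\le z_a$. Gibbs' inequality [2] states that $H(y)<-\sum_iy_i\log z_i$ for distinct distributions $y,z$ with $z$ positive. Using $\sum_i(z_i-y_i)=0$, we get
$$H(y)<-\sum_iy_i\log z_i=H(z)-\sum_{i\ne a}(z_i-y_i)\log\frac{z_a}{z_i}\le H(z)=H(x).\qquad\square$$

## 5. Discussion

The proof of Theorem 1 is short because it specifies the likelihoods and lets Bayes' rule produce the posteriors. Working in the opposite direction is delicate. Eqs. (1) and (2) force each map to be a weighted average of its possible successors, so posteriors cannot be prescribed freely. With an explicit likelihood table, the only thing to check is that its entries sum to one for each cell.

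The reduction also shows that the difficulty needs neither large numbers nor dependence between views. Every rational in the constructed input has numerator and denominator bounded by a polynomial in the size of the graph, once we take $k\le N$. Hence, unless P = NP, there is no pseudo-polynomial algorithm for the general problem of the kind available for Knapsack.

As in [1], the hardness results concern the abstract finite model, and we do not construct a physical scene that realizes the likelihoods. The two-cell instances of Corollary 1 use history-dependent likelihoods, so we make no claim about two cells under simplified updating. The separate detection tradeoff under dead-reckoning errors [1, Thm. 2] is not treated here.

## 6. Conclusions

In the finite model of [1], a single reduction from Vertex Cover shows that detection is NP-Complete and that localization and maximization are NP-Hard, even for conditionally independent views of unit cost and a uniform prior. In addition, an update in which every cell satisfies the boundary constraints always lowers the entropy of the target map.
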